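# Technical Report: Optimal Error Bounds for Flow Spread Estimation with Ideal Hashing, and the Price of Order Invariance

Claude

*Autonomous unpublished manuscript*

***Abstract*—The spread of a flow in a data stream is the number of distinct elements that it carries. For a flow holding a fraction φ of all distinct items, the error bound of the super kJoin sketches requires Ω(φ⁻¹ε⁻³δ⁻¹) registers to certify relative error ε with failure probability δ. This paper determines the memory actually needed when hash functions are ideal and not charged to the sketch. Over a universe of size N, we give a sketch of O(M + log log N) bits whose failure probability is at most 2exp(−ε²φM), for every stream, every flow and every ε ≤ 1. For ε ≤ 1/20, δ ≤ 1/10 and large enough N, a sketch tuned to one triple (φ, ε, δ) cannot do better, apart from a constant factor and the log log N term. Our sketch depends on the order of arrival, whereas kJoin does not. We prove that this dependence is necessary. When N is at least a large constant times M, order-invariant sketches need Ω(M log M) bits for the same guarantee, and a mergeable sketch attains it with O(M log M + log log N) bits. For a single triple, a mergeable sketch needs only O(φ⁻¹ε⁻² log(2/δ) + log log N) bits.**

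## I. Introduction

Many data streams consist of pairs $\langle f,e\rangle$, where $f$ names a flow and $e$ is an element. A router may take $f$ to be a destination address and $e$ a source address. The *spread* $c_f$, the number of distinct elements seen with $f$, then tells how many hosts have contacted that destination. There are usually too many flows to give each its own distinct counter, so all of them share one sketch. The accuracy available to a flow depends on its share $c_f/c_*$ of the total spread $c_*=\sum_g c_g$.

The kJoin and super kJoin (skJoin) sketches [1] record each flow in several shared maps and join those maps position by position to remove noise. The main theorem of [1] bounds the probability that the relative error exceeds $\epsilon$. To bring that bound down to $\delta$ for a flow of share $\phi$ takes $\Omega(\phi^{-1}\epsilon^{-3}\delta^{-1})$ registers. The theorem also assumes that every flow is small compared with $c_*$ and that noise is uniformly distributed.

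**Challenge:** Flows of very different spreads must be served by the same memory. A large flow needs a long map to tell its elements apart, while a small flow collects too much noise in a long map. A uniform sample of $\Theta(M)$ distinct items avoids this conflict and gives

$$\Pr\big(|\hat c_f-c_f|>\epsilon c_f\big)\le 2\exp\Big(-\epsilon^2M\,\frac{c_f}{c_*}\Big),\qquad 0<\epsilon\le1, \tag{1}$$

for all flows. However, storing the sample takes $\Theta(M\log N)$ bits over a large universe of size $N$. We ask whether $O(M)$ bits suffice, and whether such a sketch can be merged across streams as kJoin can.

**Contributions:** We answer both questions, up to an additive $O(\log\log N)$ bits, for ideal hash functions whose storage is not counted. We make no assumption on the distribution of flow spreads.

First, we design the *path sketch*, which satisfies (1) with $O(M+\log\log N)$ bits (Theorem 1). For $\epsilon\le1/20$, $\delta\le1/10$ and large enough $N$, meeting even one target $(\phi,\epsilon,\delta)$ takes $\Omega(\phi^{-1}\epsilon^{-2}\log(1/\delta))$ bits (Theorem 2). One sketch is therefore optimal for all these targets at once.

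Second, we design the mergeable *band sketch*. Given $1/(2M)\le\alpha\le\beta\le1$, it satisfies (1) for all shares in $[\alpha,\beta]$ with $O(M\log(2\beta/\alpha)+\log\log N)$ bits. Larger flows receive the guarantee of share $\beta$ (Theorem 3). With $\alpha=\beta=\phi$, it replaces the bound of [1] by the optimal one and still supports multi-stream measurement.

Third, we prove that the factor $\log(\beta/\alpha)$ is necessary for every sketch whose state does not depend on the order of arrival, once $\beta/\alpha$ and $N/M$ exceed an absolute constant (Theorem 4). No restriction is placed on the data structure or the estimator. Over all shares, order invariance thus raises the cost of (1) from order $M$ to order $M\log M$. This lower bound is our main technical contribution.

## II. Background

### A. Streaming Model

Flow IDs and elements belong to $[N]=\{1,\dots,N\}$, with $N\ge4$. A stream is a nonempty sequence of items $\langle f,e\rangle$, possibly with repetitions, fixed before the random seed $\omega$ is drawn. The seed supplies independent, fully random hash functions.

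A sketch of $B$ bits keeps one of at most $2^B$ states between items. Its next state is a function of the current state, the arriving item and $\omega$. Its estimate $\hat c_f$ is a function of the final state, $f$ and $\omega$. The parameter $M$ is a positive integer, and all error probabilities are per query.

A sketch is *order-invariant* if, for each $\omega$, permuting a stream never changes the final state. This includes sketches updated by OR or maximum, such as kJoin and skJoin, and all linear sketches.

### B. The kJoin Error Bound

Suppose skJoin uses $k$ arrays of $w$ registers and logical maps of $l$ registers. Under its two assumptions, Theorem 1 of [1] bounds the failure probability by

$$A+(2-A)\Big(\frac{2lc_*}{\epsilon c_fw}\Big)^k,$$

where $A=\Omega(1/(l\epsilon^2))$ comes from Chebyshev's inequality. In the meaningful range $A<1$, this is at most $\delta<1$ only if $l=\Omega(\epsilon^{-2}\delta^{-1})$ and $w>2lc_*/(\epsilon c_f)$. A median of independent copies would replace $\delta^{-1}$ by $\log(1/\delta)$, but it would leave the factor $\epsilon^{-3}$.

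### C. Virtual Sketches, Sampling, and Other Related Work

CountMin with distinct counters in its cells goes back to [2]. Later sketches subtract or model the noise, including CSE [3], vHLL [4], Count-HLL [5] and rSkt2 [6]. The sampler of Afek et al. [7] keeps $k$ flows with $l$ registers each and has error of order $c_*/k+c_f/\sqrt l$. Uniform sampling of distinct items appears in [8], [9]. Non-duplicate sampling [10], also used in [11], removes repetitions with a shared filter so that ordinary counters can measure spread.

For a single flow, the optimal space is $\Theta(\epsilon^{-2}\log(1/\delta)+\log N)$ bits, including the hash seeds [12]–[14]. Karayel [15] attains it with an order-invariant sketch. Order dependence can improve constant factors for a single flow [16]. We know of no earlier sketch that attains (1) for all flows with $O(M+\log\log N)$ bits, and of no earlier logarithmic separation for this problem.

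Our upper bounds are built from known components:

- Discarding low sampling levels comes from [12], and choosing the cutoff from the memory in use comes from [15].
- The acceptance rule of the path sketch is non-duplicate sampling [10].
- Its counters are digital search trees [17]. Storing a count in unary along a hashed sequence of positions appears in [18].
- Each level of the band sketch is a sparse virtual bitmap with the noise correction of [3].

### D. Standard Tools

Let $X$ be a sum of independent or negatively associated $\{0,1\}$ variables with $\mathbb EX\le\nu$. Bernstein's inequality gives

$$\Pr(|X-\mathbb EX|>y)\le2\exp\Big(-\frac{y^2}{2\nu+2y/3}\Big). \tag{2}$$

When balls are thrown independently into bins, the indicators of nonempty bins are negatively associated [19].

Entropy $H$ and mutual information $I$ are measured in nats. We use data processing and Pinsker's inequality $\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(P\|Q)}$. We also use $\sum_iI(X_i;Z)\le I(X_1,\dots,X_k;Z)$ for independent $X_i$.

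## III. Path Sketches

### A. Motivation

A logical map has two tasks: it recognizes duplicates, and it attributes items to a flow. We separate them. One filter recognizes duplicates for all flows. Each accepted item then extends a random path belonging to its flow. The depth of the path serves as a counter and its turns serve as a fingerprint, so a flow's fingerprint grows as its count does.

### B. Levels

Both of our sketches use the following layer. Let $m=C_0M$, where $C_0$ is a large absolute integer. We replace each arriving item by $m$ tagged copies in the same flow, and divide the final answer by $m$. This preserves shares and relative errors. In the designs and upper-bound proofs, items and spreads refer to the expanded stream, so $m\le c_*\le mN^2$.

Each item $x$ is hashed, as a whole, to a level $G(x)$, with $\Pr(G(x)=j)=2^{-j}$ for $j\ge1$. Items above level $j_{\max}=\lceil\log_2(32mN^2)\rceil$ are ignored. Each level $j\le j_{\max}$ has a table that processes the items of that level. The table has a *load* $k_j$, which never decreases and is at most the number of distinct items of level $j$. We put $k_j=0$ for $j>j_{\max}$ and define the cutoff

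$$L=\min\Big\{j\ge1:\ \sum_{i\ge j}(i-j+1)k_i\le m\Big\}. \tag{3}$$

The cutoff never decreases. The sketch stores only $L$ and the tables of levels at least $L$, and it recomputes $L$ after each item. Every stored table has load at most $m$. In the analysis, we imagine that discarded tables keep running.

Let $j^*$ be the integer with

$$m/32<2^{-j^*}c_*\le m/16. \tag{4}$$

Then $4\le j^*\le j_{\max}$.

**Lemma 1:** (a) $\Pr(L>j^*)\le e^{-m/7}$.

(b) Let $D\ge1$ be an integer. Suppose each stored table $j$ is described by at most two subsets of $[Dm]$, each of size at most $k_j$. Then the state always fits in $O(M\log(2D)+\log\log N)$ bits.

*Proof:* (a) Put $Z_x=\max\{G(x)-j^*+1,0\}$. If $L>j^*$, then $\sum_xZ_x>m$, where the sum is over distinct items. We have

$$\mathbb E(3/2)^{Z_x}=1+2^{1-j^*}\sum_{i\ge1}2^{-i}\big((3/2)^i-1\big)=1+4\cdot2^{-j^*}.$$

Independence, (4) and Markov's inequality give $\Pr(L>j^*)\le e^{m/4}(2/3)^m\le e^{-m/7}$.

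(b) Put $z=1/(2D)$. The number of sequences of sets $S_1,S_2,\ldots\subseteq[Dm]$ with $\sum_ii|S_i|\le m$ is at most

$$z^{-m}\prod_{i\ge1}(1+z^i)^{Dm}\le(2eD)^m.$$

By (3), there are at most $(j_{\max}+1)(2eD)^{2m}$ states. ∎

### C. Replacing Maps with Paths

Consider $2m$ infinite rooted binary trees. Each flow is hashed to a downward path, given by a uniform root followed by independent fair turns.

The table of a level contains a filter of $2m$ bits and its own set of marked tree nodes. Initially all bits are zero and no node is marked. The load is the number of ones in the filter. Each item $x$ has a uniform filter position $h(x)$ and a uniform value $u(x)\in[0,1]$.

• *Recording.* Let item $x$ of flow $f$ have a stored level, with current load $k$. If filter bit $h(x)$ is one, do nothing. Otherwise set that bit, and *accept* $x$ if $u(x)\le m/(2m-k)$. An accepted item marks the first unmarked node on the path of $f$.

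• *Query.* Let $d$ be the number of marked nodes on the path of $f$ in table $L$. Return $\hat c_f=2^{L+1}d$. If $L>j_{\max}$, return zero.

### D. Error Bound

**Theorem 1:** With ideal hashing, the path sketch uses $O(M+\log\log N)$ bits in the worst case. For every stream, every flow $f$ and every $0<t\le M$,

$$\Pr\left(|\hat c_f-c_f|>\max\left\{\sqrt{\frac{c_fc_*t}{M}},\ \frac{c_*t}{M}\right\}\right)\le2e^{-t}. \tag{5}$$

In particular, (1) holds for every flow.

*Proof:* A stored table has at most $k_j\le m$ marked nodes, and every ancestor of a marked node is marked. List the roots, followed in breadth-first order by the children of marked nodes. The list has at most $4m$ entries, and the positions of its marked entries determine the marked set. Lemma 1(b) with $D=4$ gives the space bound.

For the error, we may assume $t\ge\ln2$. Let $\Delta$ be the maximum in (5). Considering $c_f\ge\Delta$ and $c_f<\Delta$ separately gives

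$$\frac{\Delta^2}{c_f+\Delta}\ge\frac{c_*t}{2M}. \tag{6}$$

Fix a level $j\le j^*$. Repeated items have no effect, so consider the distinct items in order of first arrival. Given all earlier items' hash values, an item that arrives when the load is $k\le m$ is accepted at level $j$ with probability

$$2^{-j}\cdot\frac{2m-k}{2m}\cdot\frac{m}{2m-k}=2^{-j-1}=:p_j.$$

Once the load exceeds $m$, the table has been discarded. For the analysis, we then call a new item accepted if $G(x)=j$ and $u(x)\le1/2$. The conditional acceptance probability is now always $p_j$. Hence the number $s_j$ of accepted items of $f$ has distribution $\mathrm{Bin}(c_f,p_j)$. For $j=j^*-i$, inequalities (2), (4) and (6) give

$$\Pr\Big(|s_j-p_jc_f|>\frac{p_j\Delta}{2}\Big)\le2\exp\Big(-\frac{p_j\Delta^2}{8(c_f+\Delta)}\Big)\le2\exp\Big(-\frac{2^iC_0t}{1024}\Big). \tag{7}$$

Now condition on $G,h,u$. This fixes $L$ and the accepted items but leaves the paths independent. Suppose $L\le j^*$. At most $m$ other flows have an accepted item at level $L$. Let $\xi$ be the largest number of nodes that one of their paths shares with the path of $f$, or zero if there are no such flows. For integers $a\ge1$,

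$$\Pr(\xi\ge a)\le m\cdot\frac1{2m}\cdot2^{-(a-1)}=2^{-a}.$$

Each accepted item of $f$ marks a new node on its path. Any other marked node on that path is among its first $\xi$ nodes. Thus $s_L\le d\le s_L+\xi$. By (4), $p_L\Delta/2\ge C_0t/128$, so $\xi>p_L\Delta/2$ has probability at most $2^{-C_0t/128}$.

If $L\le j^*$, none of the events in (7) occurs, and $\xi\le p_L\Delta/2$, then $|d/p_L-c_f|\le\Delta$. Since $t\le M$, the failure probability is at most

$$e^{-C_0t/7}+2^{-C_0t/128}+2\sum_{i\ge0}e^{-2^iC_0t/1024}\le2e^{-t}$$

for large enough $C_0$. Taking $t=\epsilon^2Mc_f/c_*$ gives (1) when $c_f>0$, and (1) is trivial when $c_f=0$. ∎

### E. Optimality at Each Target

The next theorem extends the single-flow bound of [14] to flows of share $\phi$. It uses a strong data processing inequality in the manner of [20].

**Theorem 2:** Let $0<\phi\le1$, $0<\epsilon\le1/20$, $0<\delta\le1/10$ and $N\ge\max\{1/\phi,\ \epsilon^{-2}\ln(1/\delta)\}$. Suppose a sketch of $B$ bits satisfies $\Pr(|\hat c_f-c_f|>\epsilon c_f)\le\delta$ whenever $c_f\ge\phi c_*$. Then $B=\Omega(\phi^{-1}\epsilon^{-2}\log(1/\delta))$.

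*Proof:* Put $k=\lfloor1/\phi\rfloor$, $\theta=20\epsilon$ and $n=\lceil32\theta^{-2}\ln(1/\delta)\rceil$. Then $2n\le N$. Give each of $k$ flows an independent uniform string $x\in\{\pm1\}^n$, recorded as the $n$ elements $(i,x_i)$. Let $Z$ consist of the resulting state and the seed.

Fix a flow $f$ with string $x$. Flip each sign independently with probability $(1-\theta)/2$ to obtain $y$, and append the elements $(i,y_i)$ to $f$. Its spread becomes $n$ plus the Hamming distance between $x$ and $y$, and its share is at least $1/k\ge\phi$. The mean spread is $(3-\theta)n/2$. If $y$ is instead uniform and independent, the mean is $3n/2$.

By Hoeffding's inequality, a deviation of $\theta n/8$ in a given direction has probability at most $\delta$. A successful estimate errs by at most $2\epsilon n<\theta n/8$. Comparing the estimate with $3n/2-\theta n/4$ therefore distinguishes the law of $(Z,y)$ from the product of its marginals, with both errors at most $2\delta$. By data processing,

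$$I(Z;y)\ge(1-2\delta)\ln\frac1{2\delta}-\ln2=\Omega(\log(1/\delta)).$$

A random sign of mean $v$ has divergence $\sum_{r\ge1}v^{2r}/(2r(2r-1))$ from a fair sign. Replacing $v$ by $\theta v$ multiplies this by at most $\theta^2$. Hence

$$I(Z;y)\le\sum_iI(Z,x_{<i};y_i)\le\theta^2\sum_iI(Z,x_{<i};x_i)=\theta^2I(Z;x).$$

The $k$ strings are independent of each other and of the seed, so their values of $I(Z;x)$ sum to at most $B\ln2$. ∎

## IV. Multi-stream Measurement

### A. Motivation

When several devices observe different streams, a server must combine their sketches and count each item once. Two path sketches cannot be combined in this way, because neither records which flow set which filter bit. We therefore return to logical bitmaps. A logical bitmap must be long enough for share $\beta$, and the physical array must be sparse enough for share $\alpha$. By Lemma 1(b), the cost of sparsity is only logarithmic.

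### B. Band Sketches

Fix $1/(2M)\le\alpha\le\beta\le1$, and put $l=\lceil\beta m\rceil\le2\beta m$ and $D=\lceil64\beta/\alpha\rceil$. The table of each level is an array of $Dm$ bits, initially zero. Its load is its number of ones. Each item $x$ has a uniform logical position $h(x)\in[l]$. Each pair $(f,i)$ with $i\in[l]$ has a uniform physical position $\pi(f,i)\in[Dm]$.

• *Recording.* An item $x$ of flow $f$ sets bit $\pi(f,h(x))$ in table $G(x)$, if that table is stored.

• *Merging.* Take the larger of the two cutoffs, combine the tables from that level upward by OR, and raise the cutoff as required by (3). The full tables and the cutoff depend only on the set of items, and the cutoff is monotone in that set. The result is therefore exactly the sketch of the union.

• *Query.* Let $z_j$ be the number of $i\in[l]$ for which bit $\pi(f,i)$ of table $j$ is one. Choose the least stored level $j$ with $z_j\le l/2$, returning zero if there is none. Put

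$$q=2^{-j},\qquad\gamma=\frac{k_j}{Dm},\qquad\hat a=\frac{z_j-\gamma l}{1-\gamma},\qquad F(c)=l\big(1-(1-q/l)^c\big). \tag{8}$$

Return the point $\hat c_f\in[0,4l/q]$ at which $F$ is closest to $\hat a$.

### C. Error Bound

**Theorem 3:** Let $1/(2M)\le\alpha\le\beta\le1$. With ideal hashing, the band sketch is mergeable and order-invariant, and uses $O(M\log(2\beta/\alpha)+\log\log N)$ bits in the worst case. For every stream, every flow with $c_f\ge\alpha c_*$ and every $0<\epsilon\le1$,

$$\Pr\big(|\hat c_f-c_f|>\epsilon c_f\big)\le2\exp\big(-\epsilon^2M\min\{c_f/c_*,\beta\}\big).$$

*Proof:* Merging and order invariance were shown above, and Lemma 1(b) gives the space bound. Put $t=\epsilon^2M\min\{c_f/c_*,\beta\}$. We may assume $t\ge\ln2$.

Let $j^\circ$ be the least $j\ge j^*$ with $2^{-j}c_f\le l/8$. Then $j^\circ\le j_{\max}$. Using (4) if $j^\circ=j^*$, and minimality otherwise, we get

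$$2^{-j^\circ}c_f\ge\frac m{32}\min\{c_f/c_*,\beta\}\ge\frac{\alpha m}{32}\ge\frac lD. \tag{9}$$

Fix $j\le j^\circ$ and use the notation of (8). Put $s=qc_f$ and $\kappa=2^{-10}$. Let $a$ be the number of logical positions hit by the level-$j$ items of $f$. Then $a\le z_j$ and $\mathbb Ea=F(c_f)\le s$.

If $s>4l$, call the level *bad* when $a\le l/2$. A given set of at least $l/2$ positions is missed with probability at most $e^{-s/2}$. The level is therefore bad with probability at most $2^le^{-s/2}\le e^{-s/4}$.

If $s\le4l$, call the level *bad* when either

$$|a-F(c_f)|>\kappa\epsilon s,\qquad\text{or}\qquad k_j\le m\ \text{ and }\ |z_j-a-\gamma(l-a)|>\kappa\epsilon s.$$

Inequality (2) applies to the first event by negative association. For the second, condition on $G$, on $h$, and on the values of $\pi$ at pairs used by level-$j$ items. This fixes the table. The other $l-a$ pairs $(f,i)$ still have independent uniform positions, so $z_j-a\sim\mathrm{Bin}(l-a,\gamma)$. When $k_j\le m$, its mean is at most $l/D\le s$ by (9), and (2) applies again.

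In both cases, the level is bad with probability at most $4\exp(-\kappa^2\epsilon^2s/3)$. By Lemma 1(a) and (9), the probability that $L>j^*$ or some level $j\le j^\circ$ is bad is at most

$$e^{-C_0t/7}+4\sum_{i\ge0}\exp(-2^i\kappa^2C_0t/96)\le2e^{-t}$$

for large enough $C_0$.

Suppose none of these events occurs. Level $j^\circ$ is stored, and at that level $z_j\le2s+2\kappa\epsilon s\le3l/8$. The query therefore chooses a level $j\le j^\circ$. At the chosen level $a\le z_j\le l/2$, which forces $s\le4l$. Since $\gamma\le1/2$, we have $|\hat a-F(c_f)|\le3\kappa\epsilon s$.

Because $q/l\le1/2$, on $[0,4l/q]$ we have $F'\ge q(1-q/l)^{4l/q}\ge q/256$. This interval contains $c_f$, so

$$|\hat c_f-c_f|\le768\,\kappa\epsilon s/q\le\epsilon c_f.\qquad∎$$

## V. The Price of Order Invariance

### A. Motivation

Suppose two streams contain the same $n$ elements of a flow, together with independent noise. From their order-invariant sketches we can detect that the elements are shared, since otherwise the union would have a larger spread. We show that this ability forces the sketches to lose a constant amount of information about an individual element each time the flow doubles, in an amortized sense. A flow with one element must therefore start with information proportional to the number of doublings. There can be $M$ such flows.

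### B. Lower Bound

**Theorem 4:** There is an absolute constant $C$ with the following property. Let $\alpha\ge1/(2M)$, $C\alpha\le\beta\le1$ and $N\ge CM$. Suppose an order-invariant sketch of $B$ bits satisfies (1) at $\epsilon=1/8$, for every stream and every flow with $\alpha\le c_f/c_*\le\beta$. Then

$$B=\Omega\big(M\log(\beta/\alpha)\big).$$

*Proof:* Write $\sigma(A)$ for the state after stream $A$, for a given seed. As in [21], the states $\sigma(A)$ and $\sigma(A')$ determine $\sigma(AA')$. Indeed, choose any $A''$ with $\sigma(A'')=\sigma(A')$ and process it starting from $\sigma(A)$. Order invariance gives $\sigma(AA'')=\sigma(A''A)=\sigma(A'A)=\sigma(AA')$.

*An overlap test.* Let $n_0\ge2000$ be a large absolute constant. Call $n$ *admissible* if it is a power of two and $\max\{n_0,5\alpha M\}\le n\le\beta M/2$. Since $\alpha M\ge1/2$, there are $\Omega(\log(\beta/\alpha))$ admissible values when $C$ is large enough.

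Fix $f\in[M]$. Let $Y$ be a stream giving one independent uniform element to each flow in $[M]\setminus\{f\}$, and let $Y'$ be an independent copy. Let $X_1,X_2,\ldots$ be independent uniform elements of flow $f$. Define

$$W_n=\sigma(Y,X_1,\dots,X_n),\qquad W'_n=\sigma(Y',X_1,\dots,X_n),\qquad V_n=(W_n,W'_n).$$

For $S\subseteq[n]$, *experiment $S$* produces the same pair of states, except that in the second stream each $X_i$ with $i\notin S$ is replaced by a fresh uniform element. The test merges the two states and answers "shared" if $\hat c_f\le9n/8$. It should answer "shared" when $S=[n]$ and "not shared" when $|S|\le n/2$.

Let $n$ be admissible. Among at most $2n$ independent draws, the probability that more than $n/8$ repeat an earlier value is at most $4^n(2n/N)^{n/8}\le e^{-n}$. Outside this event, the combined stream satisfies

$$7n/8\le c_f\le n\quad\text{if }S=[n],\qquad 11n/8\le c_f\le2n\quad\text{if }|S|\le n/2.$$

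Also $M\le c_*\le4M$, so $c_f/c_*\in[7n/(32M),\,2n/M]\subseteq[\alpha,\beta]$. Since $(7/8)(11/8)>9/8$, an estimate of relative error at most $1/8$ gives the right answer. By (1), the test errs with probability at most $e^{-n}+2e^{-7n/2048}\le3e^{-n/300}$.

*Fixing the seed and the flow.* Call $(\omega,f)$ *good* if, given $\omega$, the test errs with probability at most $e^{-n/600}$ for every admissible $n$ and each of the above sets $S$. The error probability depends on $S$ only through $|S|$. By Markov's inequality, a given $f$ fails to be good with probability at most

$$\sum_{n\ge n_0}3(n+1)e^{-n/600}\le1/2.$$

Fix a seed for which at least $M/2$ flows are good. The state $W_1$ records $M$ independent elements, one per flow. Their mutual informations with the state sum to at most $B\ln2$. We can therefore fix a good flow with

$$I(X_1;W_1)\le(2B\ln2)/M. \tag{10}$$

From now on, only the stream is random.

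*Summing over scales.* Put $a_n=I(X_1;W_n)$ and $b_n=I(X_1;V_n)$. Both sequences are nonincreasing by data processing. Also $b_1\le2a_1$, because $W_1$ and $W'_1$ are independent given $X_1$. Define

$$\eta_n=(a_n-a_{2n})+(b_n-b_{2n})+\frac1n\sum_{i=1}^n(a_i-a_n). \tag{11}$$

Sum (11) over all powers of two. The first two terms contribute at most $3a_1$. The last term equals $n^{-1}\sum_{i<n}i(a_i-a_{i+1})$. For each $i$, the sum of $i/n$ over powers of two $n>i$ is at most 2, so this term contributes at most $2a_1$. Thus $\sum_n\eta_n\le5a_1$.

Lemma 4 below shows that $\eta_n$ is at least a positive absolute constant for every admissible $n$. Hence $a_1=\Omega(\log(\beta/\alpha))$, and (10) completes the proof. ∎

### C. Information Lost at Each Scale

We keep the seed and flow fixed as above. The first lemma is a standard bound on the cost of a data-dependent choice.

**Lemma 2:** Let $(Z_S)$ be a finite family of positive random variables with $\mathbb EZ_S\le1$. For any random index $T$, we have $\mathbb E\ln Z_T\le H(T)$.

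*Proof:* Let $p$ be the law of $T$. Then $\mathbb E[p(T)Z_T]\le\sum_Sp(S)\,\mathbb EZ_S\le1$. Jensen's inequality gives $\mathbb E\ln(p(T)Z_T)\le0$. ∎

Fix $n$ and write $U=(X_1,\dots,X_n)$. For $O\in\{W,V\}$, define

$$\rho^O_n(x,o)=N\Pr(X_1=x\mid O_n=o),\qquad h_O(x,u)=\mathbb E\big[\rho^O_n(x,O_n)\mid U=u\big].$$

Let $\mu$ be the uniform measure on pairs $(x,u)\in[N]\times[N]^n$. Suppose $\tilde U$ is drawn afresh from the conditional law of $U$ given $O_n$. Then $h_O$ is the density of $(X_1,\tilde U)$ with respect to $\mu$. By order invariance, $X_1$ can be replaced by any $X_i$, $i\le n$, in these statements.

**Lemma 3:** For $O\in\{W,V\}$, we have $\mathbb E_\mu|h_O-1|\le\sqrt{8\eta_n}$.

*Proof:* Let $X_0$ be a further independent uniform element. Put $R=\rho^O_n(X_0,O_n)$ and $R'=\rho^O_{2n}(X_0,O_{2n})$. Both are nonnegative with mean one.

The observation $O_{2n}$ is obtained from $O_n$ by recording the independent elements $U'=(X_{n+1},\dots,X_{2n})$. Under the measure weighted by $R$, the triple $(X_0,O_n,O_{2n})$ therefore has the law of $(X_1,O_n,O_{2n})$. It follows that

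$$\mathbb E[R\ln(R/R')]=I(X_1;O_n)-I(X_1;O_{2n})\le\eta_n.$$

Pinsker's inequality gives $\mathbb E|R-R'|\le\sqrt{2\eta_n}$.

By order invariance, one function $g$ satisfies both $\mathbb E[R'\mid X_0,U]=g(X_0,U)$ and $\mathbb E[R'\mid X_0,U']=g(X_0,U')$. In contrast, $\mathbb E[R\mid X_0,U]=h_O(X_0,U)$ and $\mathbb E[R\mid X_0,U']=1$. Conditional expectation contracts the $L^1$ norm, so both $h_O$ and the constant 1 are within $\sqrt{2\eta_n}$ of $g$. ∎

The last lemma bounds the dependence between $W_n$ and $W'_n$ from above and below, after conditioning on a few exceptional elements. Its use of a conditionally independent copy and an auxiliary product law follows the proofs of non-Shannon information inequalities [22], [23].

**Lemma 4:** There is an absolute constant $\eta_0>0$ such that $\eta_n\ge\eta_0$ for every admissible $n$.

*Proof:* Put $\lambda=\sqrt{8\eta_n}$. We may assume $\lambda\le1/2$. We drop the subscript $n$ from $W,W',V$ and $\rho$. An expression such as $P(X_S\mid W)$ denotes a conditional probability mass evaluated at the sampled values.

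*Step 1: the exceptional elements.* Let $\mathcal G=\{(x,u):h_W(x,u)\le2\}$. Since $h_W$ has mean one, Lemma 3 gives $\mathbb E_\mu(h_W-1)_+\le\lambda/2$. On $\mathcal G$ we have $h_W^2\le h_W+2(h_W-1)_+$. Therefore

$$\mu(\mathcal G^c)\le\lambda/2,\qquad\mathbb E_\mu[h_W^2\mathbf 1_{\mathcal G}]\le1+\lambda. \tag{12}$$

Draw $\tilde U$ from the conditional law of $U$ given $V$, independently of everything else given $V$. Define

$$T=\{i\in[n]:(X_i,\tilde U)\notin\mathcal G\}.$$

The pair $(X_i,\tilde U)$ has density $h_V$. By Lemma 3, its law is within total variation distance $\lambda/2$ of $\mu$. Thus $\Pr(i\in T)\le\lambda$. Writing $H_2$ for binary entropy, we obtain

$$H(T)\le nH_2(\lambda),\qquad\Pr(|T|\le n/2)\ge1-2\lambda. \tag{13}$$

Put $r_i=\rho^W(X_i,W)\,\rho^W(X_i,W')/\rho^V(X_i,V)$. The states $W,W'$ are independent and identically distributed given $U$. Hence, for $v=(w,w')$,

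$$\Pr(X_i=x,\tilde U=u,V=v)=\mu(x,u)\,P(w\mid u)\,P(w'\mid u)\,\rho^V(x,v).$$

Multiplying by $r_i$ cancels the last factor. Summing over $w,w'$ and using (12) gives

$$\mathbb E[r_i\mathbf 1_{i\notin T}]\le\mathbb E_\mu[h_W^2\mathbf 1_{\mathcal G}]\le1+\lambda.$$

Since $\ln r\le r-1$ and $\Pr(i\notin T)\ge1-\lambda$,

$$\mathbb E\sum_{i\notin T}\ln r_i\le2\lambda n. \tag{14}$$

*Step 2: the dependence is small.* For each fixed $S\subseteq[n]$, with complement $\bar S$, define

$$K_S=\frac{P(W,W'\mid X_S)}{P(W\mid X_S)\,P(W'\mid X_S)}.$$

Then $K_T$ denotes the member of this family selected by $T$. Bayes' rule and the conditional independence of $W,W'$ given $U$ yield

$$K_S=N^{|\bar S|}\,\frac{P(X_{\bar S}\mid X_S,W)\,P(X_{\bar S}\mid X_S,W')}{P(X_{\bar S}\mid X_S,V)}.$$

For $O\in\{W,W',V\}$, write $\Pi_O(S)=\prod_{i\in S}P(X_i\mid O)$. The last identity can be rewritten as

$$K_S=\Big(\prod_{i\notin S}r_i\Big)\cdot\frac{P(U\mid W)}{\Pi_W([n])}\cdot\frac{P(U\mid W')}{\Pi_{W'}([n])}\cdot\frac{\Pi_W(S)}{P(X_S\mid W)}\cdot\frac{\Pi_{W'}(S)}{P(X_S\mid W')}\cdot\frac{\Pi_V(\bar S)}{P(X_{\bar S}\mid X_S,V)}. \tag{15}$$

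For fixed $S$, each of the last three factors is a conditional probability mass divided by the true one, and so has expectation at most one. By Lemma 2, each has expected logarithm at most $H(T)$ at $S=T$.

The second and third factors do not depend on $S$, and each has expected logarithm $I(U;W)-na_n$. Given $X_{i+1},\dots,X_n$, which are independent of $(X_i,W_i)$, the state $W_n$ is a function of $W_i$. Hence

$$I(U;W)=\sum_{i=1}^nI(X_i;W_n\mid X_{i+1},\dots,X_n)\le\sum_{i=1}^na_i.$$

By (11), $I(U;W)-na_n\le n\eta_n$. Combining these bounds with (14) and (15),

$$\mathbb E\ln K_T\le2\lambda n+2n\eta_n+3H(T). \tag{16}$$

*Step 3: the dependence is large.* Fix $S$. Let $P_1$ and $P_0$ be the joint laws of $X_S$ and the two states in experiments $[n]$ and $S$, respectively. In experiment $S$, the two states are independent given $X_S$ and have the same conditional marginals as in experiment $[n]$. Thus $K_S=P_1/P_0$ at the sampled point, and

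$$\mathbb EK_S^{-1/2}=\sum\sqrt{P_1P_0}\le1.$$

If $|S|\le n/2$, split the sum according to the answer of the overlap test. One part has $P_0$-mass at most $e^{-n/600}$, and the other has $P_1$-mass at most $e^{-n/600}$. By Cauchy–Schwarz, the sum is then at most $2e^{-n/1200}$. We may therefore apply Lemma 2 to

$$Z_S=\tfrac12K_S^{-1/2}\exp\Big(\frac n{1200}\mathbf 1_{|S|\le n/2}\Big).$$

With (13), this gives

$$\mathbb E\ln K_T\ge\frac{n(1-2\lambda)}{600}-2\ln2-2H(T). \tag{17}$$

Finally, (13), (16), (17) and $n\ge2000$ imply

$$\frac1{600}-\frac{2\ln2}{2000}\le\frac{\lambda}{300}+2\lambda+2\eta_n+5H_2(\lambda).$$

The left side is a positive constant. The right side depends only on $\eta_n$ and tends to zero with it. This proves the lemma. ∎

## VI. Evaluation

Our evaluation is analytical. Table I lists the memory with which each result certifies relative error $\epsilon$ and failure probability $\delta$ for flows of share at least $\phi$, in the parameter range of Theorem 2. We write $K=\phi^{-1}\epsilon^{-2}\ln(2/\delta)$.

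| Method | Memory | Order-invariant |
|---|---|---|
| Error bound of skJoin [1] | $\Omega(\phi^{-1}\epsilon^{-3}\delta^{-1})$ registers | yes |
| Uniform distinct sampling [8], [9] | $O(K\log N)$ bits | yes |
| Path sketch, $M=\lceil K\rceil$ | $O(K+\log\log N)$ bits | no |
| Band sketch, $M=\lceil K\rceil$, $\alpha=\beta=\phi$ | $O(K+\log\log N)$ bits | yes |
| Any sketch (Theorem 2) | $\Omega(K)$ bits | either |

TABLE I: Memory for one target.

Table II lists the memory needed to satisfy (1) for all flows, when $M$ is large and $N\ge CM$. For the first lower bound, apply Theorem 2 with $\epsilon=1/20$, $\delta=1/10$ and $\phi=400\ln(20)/M$. For the second row, take $\alpha=1/(2M)$ and $\beta=1$ in Theorems 3 and 4. Inequality (1) is trivial for smaller shares, because its right side exceeds one.

| Class | Upper bound (bits) | Lower bound (bits) |
|---|---|---|
| All sketches | $O(M+\log\log N)$ | $\Omega(M)$ |
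| Order-invariant sketches | $O(M\log M+\log\log N)$ | $\Omega(M\log M)$ |

TABLE II: Memory for all shares at once.

These results concern stored bits. The constants are large, and the tagged copies and compressed states are not designed for speed, so we make no claim about throughput. Since hash seeds are not counted, we also claim no improvement on the single-flow results of [13], [15].

## VII. Conclusion

Under ideal hashing, this paper replaces the error bound of the super kJoin sketches by an exponential bound that holds on every stream. One path sketch attains it for all flows, with memory that is optimal up to a constant factor and an additive $O(\log\log N)$ bits in the range of Theorem 2. Over a large enough universe, an order-invariant sketch pays $\Theta(M)$ bits for each doubling of a wide range of shares, and the mergeable band sketch meets this cost.

Theorem 4 uses both the exponential failure probability in (1) and order invariance. We leave open whether the same price applies when only constant confidence is required at each share, or when a merged state may depend on the order of merging.
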